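# Approximation by Deep, Skinny Neural Networks is Decidable in Dimension Three and Undecidable from Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks with monotone activations and no layer wider than the input are not universal approximators, because the topology of their level sets is constrained. We ask which functions they do approximate, for activations including the sigmoid, tanh, softplus and leaky ReLU. With three inputs we give a finite necessary and sufficient condition on the level sets, valid for all piecewise linear and real analytic functions. With five or more inputs we prove that no algorithm decides whether a piecewise linear function can be approximated, even when each of its decision boundaries can be realized separately. With four or more inputs no algorithm can even estimate the best error. With exactly four, approximability is not a topological property.

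## 1 Introduction

A neural network is *skinny* if none of its hidden layers is wider than its input. Johnson [1] proved that depth cannot make such networks universal when the activation is monotone: a function with a bounded level component is out of their reach. This is a necessary condition, and it leaves open the question that motivated it. Exactly which functions can the architecture approximate? Johnson proposed looking for further topological constraints, and several have since been found. One might hope that they will add up to a complete test.

In this paper we determine how far that hope can be realized. With three inputs there is a complete test. Each regular level set must have genus zero, so that it can be laid out in a plane. In addition, the layouts at different levels must agree about which pieces sit in which holes. We show that this agreement is a finite condition on a tree, and that there is no other obstruction.

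With five or more inputs there is no computable test. The layouts now have integer invariants, and agreement between levels imposes quadratic equations on them. From any Diophantine equation we build a piecewise linear function that is approximable exactly when the equation has a solution. Every single cutoff of this function can be realized by a skinny classifier, so the difficulty lies in how the level sets fit together.

Dimension four is exceptional. There, a function can differ from a linear function by a homeomorphism of the input space and still fail to be approximable. Moreover, from dimension four on, no algorithm can tell a function that skinny networks fit very well from one on which they do no better than a constant.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the main Theorem and outlines its proof, which occupies Sections 5 through 8. Section 9 works through examples and Section 10 concludes.

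## 2 Related Work

Johnson [1] showed that a generic skinny network is a one-to-one map followed by a projection. Hanin and Sellke [2] proved non-universality for ReLU, and showed that one more neuron per layer restores universality. Later necessary conditions concern decision regions [3] and critical points [4]. Olah [5] observed that narrow networks cannot separate linked classes, and Ren and Lim [6] proved this for classes with nonzero linking number. These results give obstructions, but no converse.

The closest positive result is due to Hwang [7]; see also Duan, Li, Ji and Cai [8]. It says that skinny leaky ReLU networks approximate every diffeomorphism. This turns our question into one about coordinates of diffeomorphisms, without saying which functions those approximate. Lemma 2 is a version of this reduction that also covers smooth activations, proved by a Lie bracket argument familiar from control theory [9]. The gap between homeomorphisms and diffeomorphisms has been noted for flow models in [10].

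Our constructions borrow from topology and group theory. Section 6 uses the folds of Stallings [11]. Matoušek, Tancer and Wagner [12] proved that embeddability in $\mathbb R^d$ is undecidable for $d\ge5$. Applied to a single level set, an argument of that kind would need six inputs. Hilbert's tenth problem was used for extension problems in [13], and for equations in the Heisenberg group in [14]. The invariant behind Section 7 is a form of Milnor's triple linking number [15]. Section 8 uses the chains of Antoine and Blankinship [16], and the known fact that surface complements can have unsolvable word problem [17].

## 3 Terminology and Notation

Let $n\ge3$ and $I=[0,1]$. A *skinny network* with activation $\varphi$ is a layered feed-forward network with $n$ inputs, any number of hidden layers of width at most $n$, and an affine output. For continuous $f:I^n\to\mathbb R$, let $d(f)$ be the infimum of $\max_{I^n}|f-g|$ over all skinny networks $g$. We call $f$ *approximable* if $d(f)=0$. We say that $f$ has *realizable decision boundaries* if, for all $a<b$, some skinny network is negative on $\{f\le a\}$ and positive on $\{f\ge b\}$.

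A continuous monotone activation is *flexible* if it is a leaky ReLU $\max(x,ax)$ with $0<a<1$, or if it is $C^2$ near a point where $\varphi'$ and $\varphi''$ are both nonzero. The sigmoid, tanh, softplus and ELU are flexible. The plain ReLU is not.

The *height* of a map $H$ into $\mathbb R^n$ is its last coordinate $H_n$. We write PL for piecewise linear. We use general position, collapsing, regular neighborhoods and the disc theorems as in [18]. A function on $I^3$ is *tame* if it becomes PL after a homeomorphism of the cube. Continuous semialgebraic functions and real analytic functions are tame [19].

The input to an algorithm is a *rational PL function*, given by a triangulation of $I^n$ with rational vertices and rational values at those vertices. Whenever a construction below chooses a PL object, that object exists unconditionally and its required properties have finite certificates, such as PL homeomorphisms, homotopies and collapses. It can therefore be found by exhaustive search.

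## 4 Outline of the Main Result

Let $f:I^3\to\mathbb R$ be tame and nonconstant. Choose values
$$\min f=c_0<c_1<\dots<c_m=\max f$$
such that $f$ is a product bundle over each interval $(c_{i-1},c_i)$. For a PL function, the values at the vertices will do. Pick $t_i\in(c_{i-1},c_i)$. The *regular level set* $M_i=f^{-1}(t_i)$ is a compact orientable surface. Its boundary consists of circles in the sphere $\partial I^3$, which we call the *circles of level $i$*.

Cut $\partial I^3$ along the circles of all levels. The pieces are the vertices of a tree $S$, and the circles are its edges. We direct each edge toward larger values of $f$.

**Definition 1.** A *grouping* is a partition of the circles of each level into groups. It determines two kinds of graph.

- The graph $G_i$ has a vertex for each component of $M_i$ and for each group of level $i$. Each circle of level $i$ is an edge joining its component to its group.
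- The graph $T$ is obtained from $S$ by identifying the edges in each group, respecting their directions.

The grouping is *admissible* if every $G_i$ is a tree, $T$ is a tree, and $T$ contains a directed path with one edge of each level $1,\dots,m$.

A group should be thought of as the set of circles that border one empty region when $M_i$ is laid out in a plane. The directed path records the unbounded regions.

**Theorem 1.** *Let $\varphi$ be a flexible activation.*

*(a) A nonconstant tame function on $I^3$ is approximable if and only if every component of every $M_i$ has genus zero and there is an admissible grouping. For rational PL functions this is decidable, and lies in NP.*

*(b) For each $n\ge5$, no algorithm decides whether a rational PL function on $I^n$ is approximable. This remains true for functions with realizable decision boundaries.*

*(c) For each $n\ge4$ and $0<\varepsilon<1/2$, no algorithm distinguishes the rational PL functions $f:I^n\to[0,1]$ with $d(f)<\varepsilon$ from those with $d(f)=1/2$.*

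*(d) There is a homeomorphism of $\mathbb R^n$ whose height is not approximable on $I^n$ if and only if $n=4$.*

In (c), the error $1/2$ is already achieved by a constant. Every non-approximation statement that we prove holds for all continuous monotone activations, including ReLU. Flexibility is used only to construct approximations.

The proof begins in Section 5 by replacing networks with heights of diffeomorphisms. For (a), Section 6 reads a grouping off the complement of an embedded cube. Conversely, it uses a grouping to complete the level sets to nested spheres. For (b), Section 7 builds a collapsible polyhedron with prescribed heights, whose linking numbers must solve a given system of equations. For (c), Section 8 builds nested regions that can be separated by balls exactly when a given word is trivial. Part (d) follows from the existence of an exotic $\mathbb R^4$.

## 5 Characterizing skinny networks by diffeomorphisms

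**Lemma 2.** *If $\varphi$ is continuous and monotone, every skinny network is a locally uniform limit of heights of diffeomorphisms of $\mathbb R^n$. If $\varphi$ is flexible, every such height is a locally uniform limit of skinny networks.*

*Proof.* The first statement follows as in [1]. Pad all layers to width $n$, perturb the matrices to be invertible, and approximate $\varphi$ by diffeomorphisms of $\mathbb R$.

For the second, let $\mathcal S$ be the locally uniform closure of the maps $\mathbb R^n\to\mathbb R^n$ computed by networks of width $n$. It is closed under composition. A neuron rescaled about a point where $\varphi'\neq0$ approximates the identity. So $\mathcal S$ contains the affine maps and the maps that apply $\varphi$ to just one coordinate.

Let $\mathcal V$ be the set of smooth vector fields $X$ such that, on each compact set, the distance from $\mathrm{id}+sX$ to $\mathcal S$ is $o(s)$ as $s\to0$. This is a vector space that contains the affine fields and is closed under locally uniform limits. It is invariant under every diffeomorphism that lies in $\mathcal S$ together with its inverse. By Euler's method, the flow of a complete field $Y\in\mathcal V$ lies in $\mathcal S$. Differentiating the action of this flow shows that $[Y,X]\in\mathcal V$ for all $X\in\mathcal V$.

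We claim that $x_1^2\partial_1\in\mathcal V$. In the $C^2$ case this follows from
$$\frac{\varphi(p+sx)-\varphi(p)}{s\varphi'(p)}=x+s\,\frac{\varphi''(p)}{2\varphi'(p)}\,x^2+o(s).$$
For a leaky ReLU we have $\varphi^{-1}(x)=-\varphi(-x)/a$. One neuron can therefore multiply the slope of an increasing function by $a^{\pm1}$ to the left of any point. Increasing PL functions whose slopes are powers of $a$ are dense among increasing continuous functions, and the claim follows.

The linear conjugates of $x_1^k\partial_1$ span the homogeneous fields of degree $k$. So $\mathcal V$ contains all quadratic fields, including the complete field $x_1^2\partial_2$. For $k\ge2$,
$$[\,x_1^2\partial_2,\ x_1^{k-1}x_2\partial_1+x_1^{k-2}x_2^2\partial_2\,]=x_1^{k+1}\partial_1 .$$
By induction $\mathcal V$ contains all polynomial fields, and hence all smooth fields. On a compact set, every diffeomorphism is an affine map composed with the time-one flow of a compactly supported time-dependent field. By Euler's method it lies in $\mathcal S$. ∎

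From now on $\varphi$ is flexible, so $d(f)$ is the distance from $f$ to the heights of diffeomorphisms. We will use two further facts.

**(F1)** For $n\neq4$, every homeomorphism of $\mathbb R^n$ is a locally uniform limit of diffeomorphisms. See [20] for $n=3$ and [21, 22] for $n\ge5$. In these dimensions we may compute $d(f)$ with homeomorphisms.

**(F2)** If $g$ is the height of a diffeomorphism of $\mathbb R^n$ and $u:\mathbb R^k\to\mathbb R$ is continuous, then $\max(g(x),u(y))$ is a limit of heights of diffeomorphisms of $\mathbb R^{n+k}$. Indeed, $\max(t,u(y))$ is a limit of smooth functions that are increasing diffeomorphisms in $t$ for each $y$.

## 6 Characterizing level sets in dimension three

A homeomorphism of the cube extends to $\mathbb R^3$, so by (F1) we may assume that $f$ is PL.

**Lemma 3.** *If $f$ is approximable, then the components of each $M_i$ have genus zero and there is an admissible grouping.*

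*Proof.* Choose $\varepsilon>0$ so that $J_i=[t_i-4\varepsilon,t_i+4\varepsilon]$ lies in $(c_{i-1},c_i)$ for every $i$. Put $J_i'=[t_i-\varepsilon,t_i+\varepsilon]$, and write $f^{-1}(J_i)=M_i\times J_i$. By Lemma 2, a diffeomorphism identifies the cube with a ball $K\subset\mathbb R^3$ on which the height $z$ satisfies $|z-f|<\varepsilon$.

Let $O$ be the closure of $\mathbb R^3\setminus K$. It is simply connected. Let $P_i$ be the plane $z=t_i$, and let $Z_i$ be the slab $|z-t_i|<3\varepsilon$. Then
$$K\cap P_i\subset M_i\times J_i'\subset Z_i,\qquad (M_i\times\partial J_i)\cap Z_i=\emptyset .$$
Put two circles of level $i$ in the same group if they lie in the same component of $O\cap Z_i$. Write $C_g$ for the component belonging to a group $g$. It contains the annulus $c\times J_i'$ for each $c\in g$. Every component of $O\cap Z_i$ that meets $P_i$ is some $C_g$, since we can walk within $P_i$ until we first reach $K$.

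*The genus is zero and $G_i$ has no cycle.* For any simple closed curve $c\subset M_i$, the annulus $c\times J_i$ has its boundary outside $Z_i$. Since $Z_i$ is simply connected, no loop in $Z_i$ crosses this annulus exactly once.

A component of positive genus would contain two curves that cross once, contradicting this observation. A simple cycle in $G_i$ would give a loop in $Z_i$ that runs alternately through components of $M_i$ and the interiors of sets $C_g$. That loop would cross $c\times J_i$ once for each edge $c$ of the cycle, which is again impossible.

*The graph $G_i$ is connected.* The plane $P_i$ is covered by its intersections with the sets $C_g$ and the sets $M\times J_i'$, where $M$ runs over the components of $M_i$. These are finitely many nonempty closed sets, indexed by the vertices of $G_i$. Two of them can meet only if their vertices are adjacent. Since $P_i$ is connected, so is $G_i$.

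*The graph $T$ is a tree.* Remove the interiors of all the annuli $c\times J_i'$ from $\partial K$. The remaining pieces correspond to the vertices of $S$, and they miss every plane $P_i$. Choose a continuous function $\chi_i(z)$ that rises from $0$ to $1$ in a subslab of $Z_i$ about $P_i$ thin enough to miss these pieces.

For a group $g$ of level $i$, define a map $O\to\mathbb R/\mathbb Z$ to be $\chi_i$ on $C_g$ and zero elsewhere. It is continuous, so it lifts to a function $\theta_g:O\to\mathbb R$. This function is constant on each vertex piece and on each $C_{g'}$ with $g'\ne g$. On $C_g$ it equals $\chi_i$ plus a constant.

It follows that $\theta_g$ agrees on the upper ends of the edges in any one group, and also on their lower ends. So it descends to the vertices of $T$. It changes by one across the edge $g$ and by zero across every other edge. Thus no edge of the connected graph $T$ lies on a cycle.

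*The directed path exists.* Let $g_i$ be the group belonging to the unbounded component of $O\cap Z_i$. A vertical line far from $K$ passes through all these components. Following it from just above $P_i$ to just below $P_{i+1}$ shows that every $\theta_g$ has the same value at the upper end of $g_i$ and the lower end of $g_{i+1}$. No edge of $T$ separates these two vertices, so they coincide. Hence $g_1,\dots,g_m$ is a directed path. ∎

**Lemma 4.** *If the components of each $M_i$ have genus zero and there is an admissible grouping, then $f$ is approximable.*

*Proof.* Regard the cube as a subset of $S^3$, and let $O$ be the complementary ball. The circles of all levels bound disjoint discs in $O$. The dual graph of these discs is $S$.

A *fold* identifies two edges of the same level that share a vertex. It turns a tree into a tree. A locally injective map of trees is injective, so the quotient map $S\to T$ is a composition of folds.

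We realize each fold in $O$. Its two edges correspond to distinct surfaces that border a common region. Join them by a thin tube through that region. The region stays connected and the two regions on the far sides merge, so the dual graph undergoes the given fold. The joined surface still has genus zero. In the end we have disjoint connected surfaces of genus zero, one bounded by each group, whose dual graph is $T$.

Let $\Sigma_i$ be the union of $M_i$ with the surfaces of level $i$. It is a closed surface assembled from pieces of genus zero in the pattern of the tree $G_i$, so it is a sphere. Give the label $j$ to the part of the cube where $t_j<f<t_{j+1}$, with $t_0=-\infty$ and $t_{m+1}=\infty$. Folds preserve these labels, so they extend over the regions of $O$. Crossing $\Sigma_i$ changes the label from $i-1$ to $i$. The $m$ spheres have $m+1$ complementary regions, so there is one region with each label, and the spheres are nested in order.

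The directed path in $T$ gives an arc in the interior of $O$ that crosses each sphere once. Fix a small $\delta>0$. Extend the products $M_i\times[c_{i-1}+\delta,c_i-\delta]$ to disjoint product neighborhoods of the spheres, in which the arc is vertical. Now remove a thin open neighborhood of the arc from $S^3$, taking the point at infinity on the arc.

What remains is a ball $B\subset\mathbb R^3$ containing the cube. It consists of the cylinders $D^2\times[c_{i-1}+\delta,c_i-\delta]$, alternating with $m+1$ other pieces. By Alexander's theorem those pieces are balls, each meeting the adjacent cylinders in discs. So there is a homeomorphism
$$B\to D^2\times[c_0-\delta,c_m+\delta]$$
that preserves the last coordinate on each cylinder and sends the $j$th other piece to heights $[c_j-\delta,c_j+\delta]$. It extends to $\mathbb R^3$, and its height is within $2\delta$ of $f$ on the cube. By (F1), $d(f)\le2\delta$. ∎

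*Proof of Theorem 1(a).* Combine Lemmas 3 and 4. For a rational PL function, the surfaces $M_i$, their genera and the tree $S$ can be computed in polynomial time. A proposed grouping can be checked in polynomial time. ∎

## 7 Encoding Diophantine equations in level sets

Consider systems of the following form, in unknown vectors $z_1,\dots,z_k\in\mathbb Z^2$:
$$z_1=(1,0),\qquad z_2=(0,1),\qquad \det(p_j,q_j)=0\quad(1\le j\le l).\tag{$*$}$$
Here $p_j$ and $q_j$ are given integer linear combinations of the $z_i$.

Solvability of $(*)$ is undecidable. To see this, represent an integer variable $x$ by a vector $v_x$ with $\det(v_x,z_1)=0$, so that $v_x=(x,0)$. Linear equations are expressed by determinants with $z_2$. The equation $xy=s$ is expressed, using a new vector $w$, by
$$\det(w,z_2)=\det(v_y+w,\ z_1+z_2)=\det(v_x+z_2,\ v_s+w)=0 .$$
So Hilbert's tenth problem, which is undecidable [23], reduces to $(*)$.

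Given a system $(*)$, we build a polyhedron $K\subset\mathbb R^5=\mathbb R^4\times\mathbb R$ and a PL function $\eta:K\to[-2,2]$ of prescribed heights. The polyhedron has a fixed part and a part that depends on the system.

**The fixed part.** Take two disjoint standard $3$-balls in $\mathbb R^4$. The complement of their boundary spheres has free fundamental group on meridians $m_1,m_2$. Push a finger out of the first sphere, once around the second, and back through the first. Do the same with the roles exchanged, keeping the two spheres disjoint.

A finger move creates two double points. Its effect on the group of the complement is to make the meridians at the two ends of the finger commute [24]. The new group is therefore
$$\langle m_1,m_2\mid [m_1,m_2m_1m_2^{-1}],\ [m_2,m_1m_2m_1^{-1}]\rangle .$$
This is the Heisenberg group, in which $[m_1,m_2]$ is central. In particular, two elements commute whenever their vectors of exponent sums have determinant zero.

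Place the two original balls at height $-1$. Perform the finger moves on their boundaries as the height rises to $-1/2$, and hold the spheres still up to height $1$. This sweeps out disjoint sets $E_1,E_2\subset\mathbb R^5$.

Each $E_s$ is the image of the ball $B=D^3\cup(S^2\times[-1,1])$ under a map that identifies two U-shaped arcs, namely the tracks of the preimages of the double points. These tracks lie over disjoint arcs $a,a'\subset S^2$. Join corresponding ends of $a$ and $a'$ by an arc $\lambda$, so that $a\cup\lambda\cup a'$ is an arc. The image of $\lambda\times\{1\}$ is a loop. Cone it to a generic point at height $2$, and call the enlarged set $\hat E_s$.

The ball $B$ collapses to the square $(a\cup\lambda\cup a')\times[-1,1]$. The square collapses to the union of $\lambda\times\{1\}$ and the two tracks. These collapses descend to $E_s$, so $\hat E_s$ collapses to a disc with an arc attached, and then to a point. On $\hat E_s$ we let $\eta$ be the actual height.

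**The variable part.** Take discs $D_1,\dots,D_k$ joined at one common boundary point, with boundary loops $\zeta_1,\dots,\zeta_k$. Choose words $P_j,Q_j$ in these loops whose exponent sums are the coefficients of $p_j,q_j$. For each $j$, attach one end of an annulus $A_j$ along the commutator $[P_j,Q_j]$. The resulting $2$-complex $Y$ collapses to $D_1\cup D_2$.

Let $\eta$ be zero on $D_1$, $D_2$ and all the $\zeta_i$. Let it rise conically to $2$ on each remaining disc, and fall to $-2$ along each annulus.

Embed $D_1\cup D_2$ at height zero so that, for $s=1,2$, the loop $\zeta_s$ represents $m_s$, and $D_s$ meets $E_1\cup E_2$ in a single transverse point of $E_s$. A *placement* is an extension of this to a PL embedding $Y\to\mathbb R^5$ that meets $\hat E_1\cup\hat E_2$ nowhere else.

Since $2+2<5$, a continuous extension that avoids $E_1\cup E_2$ outside $D_1\cup D_2$ can be approximated by placements. One such extension retracts the rest of $Y$ onto $\zeta_1\cup\zeta_2$. So placements exist. Fix one, called $\iota$, and put
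$$K=\hat E_1\cup\iota(Y)\cup\hat E_2 .$$
This polyhedron is collapsible. The actual height on $\iota(Y)$ need not resemble $\eta$.

**Lemma 5.** *If a polyhedron $L\subset\mathbb R^n$ collapses to $L'$, there is a PL retraction $L\to L'$ that is a uniform limit of restrictions of homeomorphisms of $\mathbb R^n$.*

*Proof.* It suffices to treat the collapse of one simplex $\sigma=v*\tau$ from a free face $\tau$. Let $b$ be the barycenter of $\tau$, and let $\Pi$ be the convex hull of $\sigma$ and a very small cube about $b$. Then $\Pi\cap L=\sigma$ and $v*\partial\tau\subset\partial\Pi$.

Fix everything outside the interior of $\Pi$, move $b$ toward $v$, and extend conically over $\Pi$. These homeomorphisms converge to a PL map that retracts $\sigma$ onto $v*\partial\tau$. ∎

A regular neighborhood of $K$ is a ball. So a large cube containing $K$ in its interior collapses to $K$. Let $r$ be the retraction given by Lemma 5, and define
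$$f=\eta\circ r .$$
For $n>5$ use instead $\max(f(x),\,4\|y\|_\infty-2)$ with $y\in[-1,1]^{n-5}$. After rescaling the domain, this is a rational PL function on $I^n$ that can be computed from $(*)$.

**Lemma 6.** *For every placement $\iota'$ there is a homeomorphism $g$ of $\mathbb R^5$ that fixes $\hat E_1\cup\hat E_2$ and for which $g\circ\iota$ has the same height as $\iota'$.*

*Proof.* By Price's theorem [25], any two PL embeddings in $\mathbb R^5$ of a finite $2$-complex with vanishing second integral cohomology are ambient isotopic. So there is an orientation-preserving PL homeomorphism $h$ with $h\circ\iota=\iota'$.

This homeomorphism fixes $D_1\cup D_2$. By the disc theorem for pairs, we can adjust it locally to be the identity near the two intersection points, while still carrying each $D_s$ to itself. Since $D_s$ is horizontal, the height of $h\circ\iota$ does not change.

Define $g$ to be the identity near $\hat E_1\cup\hat E_2$ and $h$ near $\iota(Y)$. This is a local PL homeomorphism that is injective on $K$. It therefore embeds a small regular neighborhood of $K$. That neighborhood is a ball, so $g$ extends to $\mathbb R^5$. ∎

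**Lemma 7.** *The function $f$ has realizable decision boundaries. If $(*)$ has a solution, then $f$ is approximable.*

*Proof.* By (F2) we may take $n=5$. By Lemma 5 and (F1), it suffices to find homeomorphisms with suitable heights on $K$.

Suppose that $z_i=(a_i,b_i)$ is a solution. For $i\ge3$, map $\zeta_i$ to a loop at height zero representing $m_1^{a_i}m_2^{b_i}$. Map $D_i$ by carrying this loop straight up to height $3/2$ and contracting it above that height.

Each loop $[P_j,Q_j]$ is now trivial in the Heisenberg group. So we can map $A_j$ by contracting this loop in the complement of the spheres as the height falls to $-1/4$. We move the resulting point far away by height $-1/2$, then carry it straight down.

This map of $Y$ has height exactly $\eta$, and it avoids $E_1\cup E_2$ outside $D_1\cup D_2$. Approximating it by placements and applying Lemma 6 proves the second statement.

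For the first statement, let $a<b$ and choose $t\in(a,b)$ with $t\ne-1$. We need a height that is below $t$ on $\{\eta\le a\}$ and above $t$ on $\{\eta\ge b\}$.

If $t>-1$, pick $u$ with $-1<u<\min(t,0)$. Any loop in the complement of the spheres can be carried down to height $u$, by moving it away from each point of tangency as the finger moves are undone. So, with arbitrary choices of the loops $\zeta_i$ for $i\ge3$, there are placements with height close to $\max(\eta,u)$. Now apply Lemma 6.

If $t<-1$, use Lemma 5 to shrink each $\hat E_s$ to its intersection point with $D_s$, where $\eta=0$. Then use Price's theorem to move $\iota(Y)$ to an embedding with height close to $\eta$. ∎

**Lemma 8.** *If $f$ is approximable, then $(*)$ has a solution.*

*Proof.* If $n>5$, replace $B$ and $E_s$ by their products with $[-1,1]^{n-5}$, and put $Y$ at $y=0$. In all cases $E_1$ and $E_2$ are disjoint images of an $(n-2)$-ball $B$. The prescribed height is at least $-1$ on $B$ and at least $1$ on $\partial B$. The part $B'\subset B$ where it is at most $1/2$ is a ball.

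Apply a diffeomorphism whose height is within $0.1$ of the prescribed one. All the counts below are taken with signs, after a small perturbation to general position.

For a closed curve $\gamma$ that lies below height $0.9$ and misses $E_s$, let $\ell_s(\gamma)$ count the pairs consisting of a point of $\gamma$ and a point of $E_s$ directly beneath it. The image of $\partial B$ lies above height $0.9$. So $\ell_s(\gamma)$ is, up to a fixed sign, the intersection number of $E_s$ with any singular surface that $\gamma$ bounds below that height.

Set $z_i=(\ell_1(\zeta_i),\ell_2(\zeta_i))$. With suitable orientations, the discs $D_1$ and $D_2$ show that $z_1=(1,0)$ and $z_2=(0,1)$.

Fix $j$. Map a punctured torus into $\bigcup\zeta_i$ so that its two generators go to $P_j$ and $Q_j$. Attach the annulus $A_j$, and cone off its free end below height $-1.9$. This gives a singular torus $\Theta$ that lies below height $0.1$ and misses $E_1\cup E_2$.

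Let $C_s$ be the set of pairs in the parameter spaces of $\Theta$ and $E_s$ for which the second point is directly beneath the first. It is a closed oriented manifold of dimension $2+(n-2)-(n-1)=1$. Its projection to the torus is Poincaré dual to $\ell_s$. So the projections of $C_1$ and $C_2$ have intersection number $\pm\det(p_j,q_j)$.

This number counts vertical triples made of a point of $\Theta$ with a point of $E_1$ and a point of $E_2$ beneath it. The triples in which $E_2$ is lowest contribute $\pm\ell_2(\gamma)$, where $\gamma$ is the image of $C_1$ in $E_1$. But $\gamma$ is the image of a cycle in the ball $B'$. It therefore bounds a singular surface within $E_1$ and below height $0.6$. That surface misses $E_2$, so $\ell_2(\gamma)=0$.

By symmetry, the triples in which $E_1$ is lowest also contribute zero. Hence $\det(p_j,q_j)=0$. ∎

*Proof of Theorem 1(b).* By Lemmas 7 and 8, the function $f$ always has realizable decision boundaries, and it is approximable exactly when $(*)$ is solvable. ∎

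## 8 Level sets in dimension four

In this section a *surface* is a closed, oriented, locally flat PL surface in $\mathbb R^4$, possibly disconnected. A surface $F$ has a neighborhood $F\times D^2$. We regard $D^2$ as the complex unit disc, and choose the product so that loops in $F\times\{1\}$ have linking number zero with $F$.

We use two standard facts about adding a tube to a surface along an arc, compatibly with orientation [26]. First, the tube identifies the meridians at the two ends of the arc in the group of the complement. Second, homotopic arcs give isotopic surfaces.

Fix a presentation $\langle x_1,\dots,x_k\mid r_1,\dots,r_l\rangle$ with unsolvable word problem. Take unlinked spheres with meridians $x_0,\dots,x_k$, and add tubes that impose all the relations $[x_j,r_i]=1$. Call the resulting surface $Q$, and let $G=\pi_1(\mathbb R^4\setminus Q)$.

If a word $u$ is trivial in the original group, it is central in $G$. Otherwise $[x_0,u]\ne1$ in $G$, because $G$ maps onto the free product of the original group with $\langle x_0\rangle$. So $G$ has unsolvable word problem.

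Call a surface $F'$ in the interior of $F\times D^2$ *essential* if, for each component $F_j$ of $F$, the meridian $\mu_j$ has infinite order in
$$J_j=\pi_1\big((F_j\times D^2)\setminus F'\big)\,/\,\langle\!\langle\pi_1(F_j\times\{1\})\rangle\!\rangle .$$

**Lemma 9.** *If $F'$ is essential, the fundamental group $\Gamma$ of the exterior of $F\times D^2$ injects into $\pi_1(\mathbb R^4\setminus F')$.*

*Proof.* Let $\Lambda_j\subset\Gamma$ be the image of $\pi_1(F_j\times\{1\})$. Linking number with $F$ shows that $\Lambda_j$ and $\mu_j$ generate a subgroup $\Lambda_j\times\mathbb Z$. Amalgamate $\Gamma$ with each $\Lambda_j\times J_j$ along this subgroup. Then $\Gamma$ injects into the amalgam.

Projection to $F_j$ and the quotient map together give a homomorphism
$$\pi_1((F_j\times D^2)\setminus F')\to\Lambda_j\times J_j .$$
On $F_j\times\partial D^2$ it agrees with the map to $\Gamma$. By van Kampen's theorem, the injection of $\Gamma$ factors through $\pi_1(\mathbb R^4\setminus F')$. ∎

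**Lemma 10.** *Let $N$ be a compact connected manifold neighborhood of a surface $F$, and let $w$ be a word in $G$. One can construct a surface $F'$ and a connected regular neighborhood $N'\subset\operatorname{int}N$ of the union of $F'$ with some arcs, with the following properties.*

1. *If $w\ne1$, every loop outside $N$ that is nontrivial in $\mathbb R^4\setminus F$ is nontrivial in $\mathbb R^4\setminus F'$.*
2. *If $w=1$, then $N'$ lies in the interior of a PL ball in $\operatorname{int}N$.*

*Proof.* We first replace $F$ by a surface with small components. Let $L\subset\mathbb R\times D^2$ be a periodic chain of polygonal rings in which consecutive rings have linking number one.

The circle $\{0\}\times\partial D^2$ has infinite order in the complement of $L$. Otherwise the loop theorem would give a disc that misses $L$ and separates the two ends of the cylinder. That disc would separate two consecutive rings, contradicting their linking number.

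For a coordinate function $x_i$, form
$$\{(p,\xi)\in F\times D^2:\ (x_i(p),\xi)\in L\}.$$
Choose $L$ so that no edge lies in a slice $\{t\}\times D^2$, and no vertex lies over the $x_i$-value of a vertex of $F$. Then this set is a surface. It is essential, as we see by mapping its complement to $(\mathbb R\times D^2)\setminus L$.

Perform this replacement successively for $i=1,2,3,4$. Use nested product neighborhoods with fibers of diameter less than $\delta$, and rings lying over intervals of length less than $\delta$. Each component of the final neighborhood varies by less than $5\delta$ in every coordinate. For small $\delta$ it therefore lies in a round ball in $N$. Join these components by thin $1$-handles in the pattern of a tree. We obtain a connected set $V$ in which every loop is null-homotopic in $N$.

Next we insert the word. In each component $F_j\times D^2$ of the final neighborhood, take the two sheets bounding $F_j\times[-\frac12,\frac12]$, with meridians $a$ and $b$. Place a copy of $Q$ in a small ball disjoint from this product. Join the two sheets by a tube that follows a straight segment between them, except for a detour along the word $w$ in the complement of $Q$. Let $F'$ be the union of all the tubed surfaces and all the copies of $Q$. Connect its components by arcs in $V$, and let $N'$ be a regular neighborhood of the result.

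Before the tube is added, the complement in $F_j\times D^2$ has group $(\pi_1F_j\times\langle a,b\rangle)*G$, and $\mu_j=ab^{-1}$. The tube imposes $b=waw^{-1}$. Hence
$$J_j=\langle a\rangle*G,\qquad \mu_j=awa^{-1}w^{-1}.$$
If $w\ne1$, this element has infinite order. Five applications of Lemma 9 then prove (1).

If $w=1$, each tube can be straightened by an isotopy. The tubed surface then bounds the product of a punctured $F_j$ with an interval, which collapses to a graph. Each copy of $Q$ lies in its own ball. So $F'$ lies in a regular neighborhood of a graph in $V$. Adding $1$-handles shows that the same holds for $F'$ together with the connecting arcs.

This graph is null-homotopic in $N$. By general position in dimension four, an isotopy of $N$ carries it, and then its regular neighborhood, into a small ball. Since $N'$ can be isotoped into that neighborhood, (2) follows. ∎

*Proof of Theorem 1(c).* First let $n=4$. Choose an integer $m>5/\varepsilon$. Start with an unknotted sphere $F_0$, a regular neighborhood $N_0$, and a meridian $\gamma$ outside $N_0$. Given $w$, apply Lemma 10 repeatedly to obtain surfaces $F_i$ and neighborhoods $N_0\supset N_1\supset\dots\supset N_m$.

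Choose a PL function $f$ that is $0$ outside $N_0$, is $1$ on $N_m$, and has values in $[\frac im,\frac{i+1}m]$ on $N_i\setminus\operatorname{int}N_{i+1}$. These last sets are connected. So there is an arc $\alpha:[0,1]\to\mathbb R^4$ from $\partial N_0$ to $\partial N_m$, missing $\gamma\cup F_m$, with $|f(\alpha(s))-s|\le1/m$.

Shrink this arc and slide it far away by a PL isotopy that fixes $\gamma\cup F_m$, carrying $f$ and the $N_i$ along. After rescaling, $I^4$ contains $\gamma\cup F_m$ and misses $\alpha$. Restrict $f$ to $I^4$.

*Suppose that $w\ne1$.* Then $\gamma\subset f^{-1}(0)$ is nontrivial in the complement of $F_m\subset f^{-1}(1)$. If $d(f)<1/2$, some diffeomorphism $H$ has $H_4<1/2$ on $\gamma$ and $H_4>1/2$ on $f^{-1}(1)$. But then $\gamma$ contracts in the set $\{H_4<1/2\}$, a contradiction. So $d(f)=1/2$.

*Suppose that $w=1$.* The interior of a PL ball in $\mathbb R^4$ is diffeomorphic to $\mathbb R^4$ [20]. So there are smooth balls $B_i\subset\operatorname{int}N_i$ containing $N_{i+1}$ in their interiors. By the smooth disc theorem, we can identify $S^4\setminus\{\alpha(0),\alpha(1)\}$ with $S^3\times(0,1)$ so that $\partial B_i$ lies at height $(i+\frac12)/m$. This height differs from $f$ by at most $3/(2m)$.

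In these coordinates write $\alpha(s)=(c(s),a(s))$. Modify its ends beyond the range of heights of the cube, extend it to $s\in[-1,2]$, and perturb it. We obtain a smooth path in $S^3\times\mathbb R$ that misses the cube, with $|a(s)-s|<3/m$ and with $c$ an embedding in $S^3$.

Choose a smooth $\rho:S^3\to(-3/m,3/m)$ with $\rho(c(s))=s-a(s)$. The map $(p,t)\mapsto(p,t+\rho(p))$ takes the path to the graph of $c$. Rotate each level so that $c(t)$ becomes the north pole, and project stereographically. This embeds the cube smoothly in $\mathbb R^3\times\mathbb R$ with height within $5/m$ of $f$. The embedding extends to a diffeomorphism, so $d(f)<\varepsilon$.

An algorithm distinguishing the two cases would solve the word problem in $G$.

To pass from $n$ to $n+1$, put $f'(x,y)=\max(f(x),|2y-1|)$. By (F2), $d(f')\le d(f)$. The complement of $f'^{-1}(1)$ in $\mathbb R^{n+1}$ is the union of $(\mathbb R^n\setminus f^{-1}(1))\times(0,1)$ and $\mathbb R^{n+1}\setminus I^{n+1}$. The second set and the intersection are simply connected. So when $w\neq1$, the loop $\gamma\times\{\frac12\}$ remains nontrivial, and $d(f')=1/2$ as before. ∎

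*Proof of Theorem 1(d).* For $n\ne4$, apply (F1) and Lemma 2.

For $n=4$, the work of Casson, Freedman and Donaldson gives an open set $U\subset S^4$ that is homeomorphic but not diffeomorphic to $\mathbb R^4$; see [27]. Some compact set $C\subset U$ lies in no smooth ball in $U$. Otherwise $U$ would be an increasing union of smooth balls, each in the interior of the next, and hence diffeomorphic to $\mathbb R^4$.

A bicollared topological sphere in $U$ separates $C$ from $C'=S^4\setminus U$. Put the point at infinity on this sphere, and rescale so that $C\cup C'\subset I^4$. By Brown's theorem [28], a homeomorphism of $S^4$ takes the sphere to an equator, and we may assume that it fixes infinity. We obtain a homeomorphism $h$ of $\mathbb R^4$ with $h_4<0$ on $C$ and $h_4>0$ on $C'$.

If $h_4$ were approximable, some diffeomorphism $H$ would satisfy the same inequalities. The set $\{H_4<0\}\subset U$ would then contain a smooth ball containing $C$, a contradiction. ∎

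## 9 Examples

We illustrate Theorem 1(a), using any convenient closed ball in place of the cube.

**Bounded level sets.** A closed component of $M_i$ is an isolated vertex of $G_i$. The directed path requires a circle at every level, so $G_i$ cannot be a tree. This recovers Johnson's obstruction for regular level sets.

**A saddle.** For $x^2+y^2-z^2$ on the unit ball, the negative regular level is two discs and the positive one is an annulus. The tree $S$ is a path with edges $a,b,b',a'$, where $a,a'$ bound the discs. For $G_1$ to be connected, $a$ and $a'$ must be grouped. For $G_2$ to have no cycle, $b$ and $b'$ must not be. Then $b$ and $b'$ form a cycle in $T$, so the function is not approximable.

**A bell with a post.** Take a thick bell, open at the bottom, with a post attached to its inner wall and pointing upward. Let $f$ be the height. Choose one level below the post, one through it, and one through the solid top of the bell. Write $o_i$, $h_i$ and $r_i$ for the circles on the outer wall, inner wall and post. Grouping $r_2$ with $h_2$ is admissible, while grouping it with $o_2$ creates a cycle in $T$. So the criterion detects that the post must stay inside the bell.

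Now increase $f$ along the post until it passes the third level. Every regular level set still consists of discs and annuli. However, $G_3$ forces $r_3$ to be grouped with $o_3$, while $G_1$ forbids grouping $o_1$ with $h_1$. The paths $o_1o_2$ and $h_1r_2$ then form a closed path in $T$ that crosses $o_1$ once. The new function is not approximable.

## 10 Conclusion

For tame functions of three variables, the topological constraints on skinny networks can be listed completely and checked by an algorithm. From five variables on, no computable test is complete, even for PL functions whose decision boundaries can all be realized. With four variables, the best error already cannot be estimated, and the answer for continuous functions depends on the smooth structure.

Two questions remain open here. We have not determined whether exact approximability of PL functions is decidable in dimension four. We also have not characterized the plain ReLU, for which our obstructions hold but our constructions do not apply.
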